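# Sharp Smoothed Complexity of a First-Order Primal-Dual Algorithm for Structured Convex Optimization

Claude

*Autonomous unpublished manuscript*

The primal-dual algorithm of Ma, Ni, Zhu, and Yu converges on every two-block convex program with a saddle point, but it may do so sublinearly. We analyze it when the right-hand side and the linear part of the objective receive independent Gaussian perturbations of standard deviation $\sigma$. The objective functions are arbitrary closed proper convex functions. Let $d$ be the number of primal and dual variables, let $H$ be the proximal matrix of the method, and put $K=1+d\|H\|R^2/\sigma^2$. Count iterations only on the event that the perturbed problem has a saddle point within $H$-distance $R$ of the starting point. We prove that the expected number of iterations needed to reach residual $\varepsilon\le R$ on the perturbed problem is $O(K\log(2R/\varepsilon))$. On the same event, outside a set of probability $\delta$, the $H$-distance to the limit contracts by a factor $1-\Omega(\delta^2/K)$ at every iteration. For $R$ at least a constant multiple of $\sigma\sqrt d$, a family of linear programs attains the iteration bound up to an absolute constant as $\varepsilon\to0$.

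## 1. Introduction

Our subject is the two-block convex program

$$\min_{x\in\mathcal X,\,y\in\mathcal Y} f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1}$$

Here $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, $b\in\mathbb R^m$, and $\mathcal X,\mathcal Y$ are closed convex sets. We absorb their indicator functions into $f$ and $g$ and assume that the resulting functions are closed, proper, and convex. With the multiplier $\lambda\in\mathbb R^m$, we write $w=(x,y,\lambda)\in\mathbb R^d$, where $d=n_1+n_2+m$.

Ma, Ni, Zhu, and Yu [1] proposed a relative of the alternating direction method (ADM) that needs only the proximal operators of $f$ and $g$ and matrix-vector products. It is a customized proximal point algorithm (CPPA) in the sense of [2], with matrix

$$H=\begin{pmatrix} rI&0&A^T\\ 0&sI-\beta B^TB&0\\ A&0&\beta^{-1}I\end{pmatrix}. \tag{2}$$

Their main theorem [1, Theorem 6] gives convergence of the iterates when $\beta>0$, $r>\beta\|A^TA\|$, $s>\beta\|B^TB\|$, and a saddle point exists. It gives no rate. Later work on related methods has enlarged the range of step sizes [3, 4]. Our concern is the rate, about which three kinds of results are known.

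The first kind holds for all convex data. If a saddle point lies within $H$-distance $R$ of $w^0$, then

$$v_k:=\|w^k-w^{k-1}\|_H\le R/\sqrt k, \tag{3}$$

where $\|w\|_H^2=w^THw$; see [5] for this argument in the case of ADM. Thus about $R^2/\varepsilon^2$ iterations give $v_k\le\varepsilon$. This order is exact for the proximal point algorithm [6].

The second kind gives a linear rate under an error bound or calmness condition [7, 8]. Recent examples are the local rates for conic and semidefinite programs in [9, 10]. Using Mignot's differentiability theorem [11], Rockafellar [12] had already observed that the proximal point algorithm converges linearly for almost every solvable additive perturbation of a finite-dimensional monotone inclusion. In these results the rate depends on a modulus of the instance, which can be arbitrarily large.

The third kind bounds such a modulus for random data, in the spirit of the smoothed analysis of Spielman and Teng [13]. Anagnostides and Sandholm [14] treat gradient methods for matrix games with a perturbed payoff matrix. Xiong [15] treats the restarted primal-dual hybrid gradient method on random linear programs. Both obtain, with high probability, bounds that are polynomial in the dimension and logarithmic in the accuracy. Both rely on polyhedral structure and a random matrix.

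We prove a bound of the third kind for every problem of the form (1). The matrices stay fixed, and only $b$ and the linear part of the objective receive Gaussian noise of standard deviation $\sigma$. Let $\mathcal E_R$ be the event that the perturbed problem has a saddle point within $H$-distance $R$ of $w^0$. For CPPA applied to that problem, set

$$N_\varepsilon=\#\{k\ge1:v_k>\varepsilon\},\qquad K=1+\frac{d\|H\|R^2}{\sigma^2}. \tag{4}$$

Our results are as follows, with $C$ an absolute constant.

1. For $0<\varepsilon\le R$, we have $\mathbb E[N_\varepsilon\mathbf 1_{\mathcal E_R}]\le CK\log(2R/\varepsilon)$.
2. On $\mathcal E_R$, outside a set of probability $\delta$, convergence in $\|\cdot\|_H$ is Q-linear from the first iteration, with factor at most $1-\delta^2/(CK)$.
3. For $d=3n$ and $R\ge6\sigma\sqrt n$, there are instances that attain the first bound up to an absolute constant as $\varepsilon\to0$.

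To our knowledge, no bound that is polynomial in $d$ and $R/\sigma$ and logarithmic in $1/\varepsilon$ was previously available for this class of methods with general convex objectives. Some exceptional instances are unavoidable: for $A=0$ and $f(x)=x^4$, the method is sublinear.

Section 2 sets up the perturbed problem and lists the facts that we quote. Section 3 describes the model and the algorithm. Section 4 proves the upper bounds, and Section 5 proves the lower bound. Section 6 closes with comments on scope.

## 2. Preliminaries

### 2.1. Variational Characterization of the Perturbed Problem

For $p=(p_1,p_2,p_3)\in\mathbb R^d$, consider

$$\min_{x,y}\ f(x)+g(y)-p_1^Tx-p_2^Ty\quad\text{s.t.}\quad Ax+By=b+p_3. \tag{5}$$

A point $w^*$ is a saddle point of its Lagrangian exactly when $p\in T(w^*)$, where

$$T(w)=\big(\partial f(x)-A^T\lambda,\ \ \partial g(y)-B^T\lambda,\ \ Ax+By-b\big).$$

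The operator $T$ is maximal monotone. In particular, its graph is closed and each set $T^{-1}(p)$ is convex.

### 2.2. Tools

A set $\mathcal G\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if $\langle q-q',z-z'\rangle\ge0$ for all $(q,z),(q',z')\in\mathcal G$. A map is monotone if its graph is. Throughout, $X$ is a standard Gaussian vector, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**(F1)** If $S:\mathbb R^d\to\mathbb R^d$ is monotone, it is continuous almost everywhere and hence Lebesgue measurable. If it is monotone and continuous, then $I+S$ is a bijection. See [16].

**(F2)** (Debrunner and Flor [17].) Let $\mathcal D$ be a closed ball and let $\mathcal G\subset\mathbb R^d\times\mathcal D$ be monotone. For each $q$ there is $z\in\mathcal D$ such that $\mathcal G\cup\{(q,z)\}$ is monotone. By Zorn's lemma, there is therefore a map $S_0:\mathbb R^d\to\mathcal D$ such that $\mathcal G\cup\operatorname{graph}S_0$ is monotone.

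**(F3)** For a smooth vector field $V$ and a smooth function $F$ that have, with their derivatives, polynomial growth,

$$\mathbb E\operatorname{div}V(X)=\mathbb E\langle X,V(X)\rangle,\qquad \mathbb E|F(X)-\mathbb EF(X)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F(X)\|.$$

These are Gaussian integration by parts and the Maurey–Pisier inequality [18].

**(F4)** (Hopf's maximal inequality [19].) Let $\nu$ be a probability measure and let $U$ be a positive linear contraction of $L^1(\nu)$ with $U1\le1$. For $0\le F\in L^1(\nu)$ and $M>0$,

$$\nu\Big\{\sup_{j\ge1}\frac1j\sum_{i=0}^{j-1}U^iF>M\Big\}\le\frac1M\int F\,d\nu.$$

## 3. The Model and the Algorithm

### 3.1. Assumption

**Assumption 1.** The parameters $\beta,r,s$ are positive, with $r\ge\beta\|A^TA\|$ and $s\ge\beta\|B^TB\|$. The data of (1), the parameters, and the starting point $w^0$ are deterministic. The perturbation is $p\sim\mathcal N(0,\sigma^2I_d)$, where $\sigma>0$.

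The matrix $H$ is then positive semidefinite, because

$$\|w\|_H^2=x^T(rI-\beta A^TA)x+y^T(sI-\beta B^TB)y+\beta^{-1}\|\lambda+\beta Ax\|^2.$$

It is positive definite under the strict inequalities of [1]. For $R>0$, define

$$\mathcal E_R=\{p:\ p\in T(w^*)\text{ for some }w^*\text{ with }\|w^*-w^0\|_H\le R\}.$$

This set is a projection of a closed set, so it is a countable union of compact sets and is Borel.

### 3.2. Motivation

Consider the phase of the iteration in which $t/2<v_k\le t$. If the iterates of this phase lie within distance $L$ of a solution, the usual contraction inequality bounds its length by $O(1+L^2/t^2)$. This is too weak on average. The solution map $T^{-1}$ can jump across a hypersurface, so $L$ can be of order one with probability of order $t$.

Near such a jump, however, the solutions lie close to a line. We show that a phase spent within distance $W$ of a line through the solution has length $O(1+L/t+W^2/t^2)$. We then bound $L$ by local averages of the divergence and skew part of the Jacobian of the solution map. We bound $W^2$ by sums of principal $2\times2$ minors. Integration by parts controls the expectations of these quantities.

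### 3.3. Description of the Algorithm

**Algorithm 1** (CPPA of [1], applied to (5)). For $k=0,1,\dots$, compute

$$\begin{aligned}
x^{k+1}&=\arg\min_x\ f(x)+\frac r2\Big\|x-x^k-\frac1r(p_1+A^T\lambda^k)\Big\|^2,\\
\tilde\lambda^k&=\lambda^k-\beta\big(A(2x^{k+1}-x^k)+By^k-b-p_3\big),\\
y^{k+1}&=\arg\min_y\ g(y)+\frac s2\Big\|y-y^k-\frac1s(p_2+B^T\tilde\lambda^k)\Big\|^2,\\
\lambda^{k+1}&=\tilde\lambda^k-\beta B(y^{k+1}-y^k).
\end{aligned}$$

Allowing equality in Assumption 1 includes two familiar methods. The choice $B=-I$, $s=\beta$ gives the Chambolle–Pock method [20]. Taking also $A=I$, $r=\beta$ gives Douglas–Rachford splitting.

**Remark 2.** Suppose that the saddle point set of (1) is nonempty and bounded. Then $T^{-1}$ is nonempty-valued and bounded on some ball $\|p\|\le\varrho$ [21, Chapter 12]. For a suitable $R$ independent of $\sigma$, Markov's inequality gives $\mathbb P(\mathcal E_R)\ge1-d\sigma^2/\varrho^2$. This covers the stable principal component pursuit model of [1]. There $A$ is invertible, $f$ is a norm, and the objective is coercive on the feasible set. The results below do not require this boundedness.

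## 4. Global Linear Convergence

The first lemma collects standard facts. It contains Lemmas 3 and 4 and Theorem 6 of [1], in the semidefinite form that we need.

**Lemma 3.** *Under Assumption 1, for every $p$ and $k\ge1$,*

$$p+H(w^{k-1}-w^k)\in T(w^k), \tag{6}$$

*and $v_{k+1}\le v_k$. If (5) has a saddle point $w^*$, then*

$$\|w^k-w^*\|_H^2+v_k^2\le\|w^{k-1}-w^*\|_H^2, \tag{7}$$

*and $w^k$ converges to a saddle point $w^\infty$ of (5).*

*Proof.* The three rows of (6) are the optimality conditions of the two subproblems and the multiplier update. Monotonicity at $w^k,w^{k+1}$ gives $v_{k+1}^2\le v_{k+1}v_k$. Monotonicity at $w^k,w^*$ gives $(w^k-w^*)^TH(w^{k-1}-w^k)\ge0$, which is (7).

The formulas of Algorithm 1 express $w^{k+1}$ as a continuous function of $Hw^k$. By (7), $Hw^k$ is bounded and $v_k\to0$. Hence $w^k$ is bounded, and by (6) any cluster point $w^\infty$ is a saddle point. Applying (7) to $w^\infty$ gives $Hw^k\to Hw^\infty$. By continuity the whole sequence $w^k$ converges. □

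By (6), the KKT residual satisfies $\operatorname{dist}(p,T(w^k))\le\|H\|^{1/2}v_k$. Since $v_k$ is nonincreasing, $v_k\le\varepsilon$ holds for every $k>N_\varepsilon$.

We next study a smooth version of (6). Call $S:\mathbb R^d\to\mathbb R^d$ *regular* if it is monotone and smooth, and if $S$ and each of its derivatives are bounded. For such a map and $\xi\in\mathbb R^d$, (F1) defines a sequence by

$$z^0=0,\qquad z^k=S(\xi-\Delta_k),\qquad \Delta_k=z^k-z^{k-1}. \tag{8}$$

Put $z^*=S(\xi)$. Monotonicity gives $\langle z^k-z^*,\Delta_k\rangle\le0$ and $\langle\Delta_{k+1},\Delta_k-\Delta_{k+1}\rangle\ge0$. Equivalently,

$$\|z^k-z^*\|^2+\|\Delta_k\|^2\le\|z^{k-1}-z^*\|^2, \tag{9a}$$

$$\|\Delta_{k+1}\|^2+\|\Delta_{k+1}-\Delta_k\|^2\le\|\Delta_k\|^2. \tag{9b}$$

For $t>0$, the set $\mathcal I_t=\{k:t/2<\|\Delta_k\|\le t\}$ is therefore a finite interval of integers. For a unit vector $a$, write $\Pi_a=I-aa^T$.

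**Lemma 4.** *Suppose that $\|z^k-z^*\|\le L$ and $\|\Pi_a(z^k-z^*)\|\le W$ for all $k\in\mathcal I_t$. Then*

$$|\mathcal I_t|\le C\big(1+L/t+W^2/t^2\big).$$

*Proof.* Translate so that $z^*=0$, and write $\Pi=\Pi_a$. Let $\mathcal I_t=\{i,\dots,j\}$ have $N$ elements; we may assume $N\ge2$. Summation by parts gives

$$\sum_{k=i+1}^j\|\Pi\Delta_k\|^2=\langle\Pi z^j,\Delta_j\rangle-\langle\Pi z^i,\Delta_{i+1}\rangle-\sum_{k=i+1}^{j-1}\langle\Pi z^k,\Delta_{k+1}-\Delta_k\rangle.$$

By (9b), the squared norms of the differences $\Delta_{k+1}-\Delta_k$ in this sum total at most $t^2$. The Cauchy–Schwarz inequality now yields

$$\sum_{k=i+1}^j\|\Pi\Delta_k\|^2\le3Wt\sqrt N. \tag{10}$$

Set $\ell_k=\|z^k\|$ and $\alpha_k=\langle a,z^k\rangle$, and consider $i<k\le j$. The sequence $\ell_k$ is nonincreasing. By (9a), at most $16(1+W/t)^2$ of these indices satisfy $\ell_{k-1}\le2W+2t$.

For every other index we have $\ell_k>2W$. Hence $|\alpha_k|\ge\ell_k/2$ and $|\alpha_{k-1}|\ge\ell_{k-1}/2>t$. Thus $\alpha_k$ and $\alpha_{k-1}$ have the same sign, and

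$$|\alpha_k+\alpha_{k-1}|\ge(\ell_k+\ell_{k-1})/2>2W.$$

Subtracting the identities $\alpha_l^2=\ell_l^2-\|\Pi z^l\|^2$ for $l=k-1,k$, we obtain

$$|\alpha_k-\alpha_{k-1}|\le2(\ell_{k-1}-\ell_k)+\|\Pi\Delta_k\|.$$

Since $\|\Delta_k\|>t/2$, either $\ell_{k-1}-\ell_k>t/8$ or $\|\Pi\Delta_k\|>t/8$. The first case occurs at most $8L/t$ times. By (10), the second occurs at most $192W\sqrt N/t$ times. Therefore

$$N-1\le16(1+W/t)^2+8L/t+192W\sqrt N/t.$$

The last term is at most $N/2+CW^2/t^2$, which proves the lemma. □

To estimate $L$ and $W$, split the Jacobian of a regular map as $DS=P+Q$, with $P$ symmetric and $Q$ skew-symmetric. Monotonicity means that $P\succeq0$. The constant in the next lemma does not depend on the dimension.

**Lemma 5.** *Let $S$ be regular and let $a$ be a unit vector. Put*

$$\Sigma=\mathbb EP(X),\qquad\Lambda=\operatorname{tr}\Sigma,\qquad\mu=\operatorname{tr}(\Pi_a\Sigma),\qquad\chi=\mathbb E\|Q(X)\|.$$

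*For $\|q\|\le1/2$ and $0<\tau\le1/2$,*

$$\big\|\Pi_a\big(S(q)-\mathbb ES(X)\big)\big\|\le C(\tau\Lambda+\mu/\tau+\chi). \tag{11}$$

*Proof.* Subtract a constant so that $\mathbb ES(X)=0$, and rotate so that $a$ is the first coordinate vector. A prime denotes the last $d-1$ coordinates.

For a unit vector $e\perp a$, let $S_e=\langle S,e\rangle$. Then $\nabla S_e=Pe-Qe$ and

$$\|Pe\|^2\le\|P\|\,e^TPe\le\operatorname{tr}P\cdot\operatorname{tr}(\Pi_aP).$$

Consequently $\mathbb E\|\nabla S_e(X)\|\le\Theta:=\sqrt{\Lambda\mu}+\chi$. By (F3), $\mathbb E|S_e(X)|\le C\Theta$. The standard normal density is bounded below on $[-1,1]$, so for $|t|\le1$,

$$\mathbb E|S_e(t,X')|\le\int_{-1}^1\mathbb E\Big[\tfrac12|S_e(h,X')|+|\partial_1S_e(h,X')|\Big]dh\le C\Theta. \tag{12}$$

Let $z=S(q)$. We may assume that $z'\ne0$, and we take $e=(0,z'/\|z'\|)$. Let $Y=(Y_1,X')$, where $Y_1$ is independent of $X'$ and uniform on $[q_1-\tau,q_1+\tau]\subset[-1,1]$. The density of $Y$ is at most $C/\tau$ times that of $X$.

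Use the weight $\psi=1+\sin\langle e',X'\rangle$. It satisfies

$$0\le\psi\le2,\qquad\mathbb E\psi=1,\qquad\mathbb E[\psi X']=\exp(-1/2)\,e'.$$

By monotonicity, $\mathbb E[\psi\langle S(Y)-z,Y-q\rangle]\ge0$. Expanding this inequality gives

$$\begin{aligned}\exp(-1/2)\|z'\|-\langle z',q'\rangle\le{}&\mathbb E\big[\psi\,(S_1(Y)-z_1)(Y_1-q_1)\big]\\&+\mathbb E\big[\psi\langle S'(Y),X'\rangle\big]-\mathbb E\big[\psi\langle S'(Y),q'\rangle\big].\end{aligned} \tag{13}$$

The left side is at least $\|z'\|/10$. We bound the three terms on the right.

Given $X'$, the variable $Y_1-q_1$ has mean zero. In the first term we may therefore replace $z_1$ by $S_1(q_1,X')$. Since $\partial_1S_1\ge0$, that term is at most

$$2\tau\int_{-1}^1\mathbb E\,\partial_1S_1(h,X')\,dh\le C\tau\Lambda.$$

Integration by parts in $X'$ turns the second term into

$$\mathbb E\big[\psi\operatorname{tr}(\Pi_aP(Y))\big]+\mathbb E\big[\cos\langle e',X'\rangle\,S_e(Y)\big].$$

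By the density bound and (12), this is at most $C\mu/\tau+C\Theta$. The third term is at most $C\Theta$, by (12) in the direction of $(0,q')$. Finally, $2\sqrt{\Lambda\mu}\le\tau\Lambda+\mu/\tau$, and (11) follows. □

For a square matrix $G$, let $J(G)=(\operatorname{tr}G)^2-\operatorname{tr}(G^2)$. This is twice the sum of its principal $2\times2$ minors. For a regular map,

$$J(DS)=J(P)+\|Q\|_F^2,\qquad J(P)\ge0. \tag{14}$$

For $\theta>0$, define the local averages

$$\Sigma_\theta(\xi)=\mathbb EP(\xi+\theta X),\qquad\chi_\theta(\xi)=\mathbb E\|Q(\xi+\theta X)\|.$$

**Corollary 6.** *Let $S$ be regular. For every $\xi$ and $\theta>0$ there is a unit vector $a$ such that, whenever $\|q-\xi\|\le\theta/2$,*

$$\|S(q)-S(\xi)\|\le C\theta\big(\operatorname{tr}\Sigma_\theta(\xi)+\chi_\theta(\xi)\big), \tag{15a}$$

$$\|\Pi_a(S(q)-S(\xi))\|^2\le C\theta^2\big(J(\Sigma_\theta(\xi))+\chi_\theta(\xi)^2\big). \tag{15b}$$

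*Proof.* Replacing $S$ by $S(\xi+\theta\,\cdot)$ reduces the claim to $\xi=0$, $\theta=1$. In each case we use Lemma 5 at $q$ and at $0$.

For (15a), apply it to the regular map $(t,q)\mapsto(0,S(q))$ on $\mathbb R^{d+1}$, with the new coordinate direction as the unit vector and $\tau=1/2$. Then $\mu=\Lambda$.

For (15b), let $a$ be a leading eigenvector of $\Sigma$. Then

$$\Lambda\mu=\Lambda^2-\Lambda\|\Sigma\|\le\Lambda^2-\operatorname{tr}(\Sigma^2)=J(\Sigma).$$

Take $\tau=\frac12\sqrt{\mu/\Lambda}$ if $\mu>0$, and let $\tau\to0$ otherwise. □

The next proof uses the classical fact that minors of a Jacobian are divergences. Minors of monotone maps were studied by Alberti and Ambrosio [16].

**Lemma 7.** *If $S$ is regular and $Z\sim\mathcal N(0,\varsigma^2I_d)$, then*

$$\mathbb E\operatorname{tr}P(Z)\le\frac{\sqrt d\,\|S\|_\infty}{\varsigma},\qquad\mathbb E\big[J(P(Z))+\|Q(Z)\|_F^2\big]\le\frac{7d\,\|S\|_\infty^2}{\varsigma^2}.$$

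*Proof.* By scaling, assume that $\varsigma=1$ and $\|S\|_\infty\le1$. All functions below are evaluated at $X$. Put $F=\langle X,S\rangle$. Then $\mathbb E\operatorname{div}S=\mathbb EF\le\sqrt d$, which is the first claim.

Direct differentiation gives $J(DS)=\operatorname{div}\big((\operatorname{div}S)S-(DS)S\big)$. Applying (F3) to this field and to $FS$, we get

$$\begin{aligned}\mathbb EJ(DS)&=\mathbb E\big[F\operatorname{div}S-\langle X,(DS)S\rangle\big],\\ \mathbb EF^2&=\mathbb E\big[F\operatorname{div}S+\|S\|^2+\langle X,(DS)S\rangle\big].\end{aligned}$$

Adding these identities shows that $\mathbb EJ(DS)\le2\mathbb E[F\operatorname{div}S]+1$.

Let $\phi=(1+\|X\|^2)^{1/2}$. We have $F\le\phi$, $\|\nabla\phi\|\le1$, and $\operatorname{div}S\ge0$. Hence

$$\mathbb E[F\operatorname{div}S]\le\mathbb E[\phi\operatorname{div}S]=\mathbb E[\phi F-\langle\nabla\phi,S\rangle]\le d+2.$$

Thus $\mathbb EJ(DS)\le2d+5\le7d$, and (14) completes the proof. □

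We now let $\xi$ be random. In part (2) below we apply an ergodic maximal inequality to the heat semigroup, an idea due to Stein and Strömberg [22].

**Lemma 8.** *Let $S$ be regular, $\xi\sim\mathcal N(0,\sigma_0^2I_d)$, and $\Gamma=\sqrt d\,\|S\|_\infty/\sigma_0$.*

*(1) For every $t>0$, $\mathbb E|\mathcal I_t|\le C(1+\Gamma^2)$.*

*(2) For $0<\delta<1$, with probability at least $1-\delta$,*

$$\|S(q)-S(\xi)\|\le\frac{C\Gamma}{\delta}\|q-\xi\|\quad\text{for all }q\in\mathbb R^d. \tag{16}$$

*Proof.* (1) For $k\in\mathcal I_t$, the point $\xi-\Delta_k$ lies within distance $t$ of $\xi$. Lemma 4 and Corollary 6, with $\theta=2t$, give

$$|\mathcal I_t|\le C\big(1+\operatorname{tr}\Sigma_\theta(\xi)+J(\Sigma_\theta(\xi))+\chi_\theta(\xi)^2\big).$$

For $X$ independent of $\xi$, the vector $\xi+\theta X$ has law $\mathcal N(0,(\sigma_0^2+\theta^2)I)$. Lemma 7 and Jensen's inequality give $\mathbb E\operatorname{tr}\Sigma_\theta(\xi)\le\Gamma$ and $\mathbb E\chi_\theta(\xi)^2\le7\Gamma^2$.

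The map $q\mapsto\mathbb ES(q+\theta X)$ is also regular and bounded by $\|S\|_\infty$. The symmetric part of its Jacobian is $\Sigma_\theta$. Applying Lemma 7 to this map gives $\mathbb EJ(\Sigma_\theta(\xi))\le7\Gamma^2$, and (1) follows.

(2) We may assume that $\Gamma>0$. Let $F=\operatorname{tr}P+\|Q\|$, which is bounded, continuous, and nonnegative. Put $\alpha=d/(2\sigma_0^2)$ and define

$$(U_hG)(q)=\exp(-\alpha h)\,\mathbb EG(q+\sqrt hX),\qquad\nu=\int_0^\infty\alpha\exp(-\alpha h)\,\mathcal N\big(0,(\sigma_0^2+h)I\big)\,dh.$$

The operators $U_h$ form a positive semigroup with $U_h1\le1$. A shift of the integration variable shows that $\int U_hG\,d\nu\le\int G\,d\nu$ for $G\ge0$.

The density of $\mathcal N(0,(\sigma_0^2+h)I)$ is at least $(1+h/\sigma_0^2)^{-d/2}\ge\exp(-\alpha h)$ times the density of $\xi$. Hence the law of $\xi$ is at most $2\nu$. Lemma 7 gives $\int F\,d\nu\le(1+\sqrt7)\Gamma\le4\Gamma$.

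Let $F^*=\sup_{u>0}u^{-1}\int_0^uU_hF\,dh$. By convergence of Riemann sums, $F^*$ is at most the lower limit, as $j\to\infty$, of the discrete maximal functions associated with $U_{1/j}$. Thus (F4) and Fatou's lemma give

$$\mathbb P\{F^*(\xi)>8\Gamma/\delta\}\le\delta.$$

Suppose that $F^*(\xi)\le8\Gamma/\delta$, and let $t=\|q-\xi\|>0$. If $8\alpha t^2\le1$, taking $u=8t^2$ shows that some $h\in[4t^2,8t^2]$ satisfies

$$\operatorname{tr}\Sigma_{\sqrt h}(\xi)+\chi_{\sqrt h}(\xi)=\exp(\alpha h)(U_hF)(\xi)\le6F^*(\xi).$$

Then (15a), with $\theta=\sqrt h$, gives (16). If $8\alpha t^2>1$, then $t>\sigma_0/(2\sqrt d)$, so $\|S(q)-S(\xi)\|\le2\|S\|_\infty\le4\Gamma t$. □

These estimates involve no bound on the derivatives of $S$. We can therefore pass to arbitrary convex data.

**Theorem 9.** *There is an absolute constant $C_0\ge1$ with the following property. Let $f,g$ be closed proper convex functions, let Assumption 1 hold, and let $R>0$. Let $\{w^k\}$ be generated by Algorithm 1, and define $N_\varepsilon$ and $K$ by (4). On $\mathcal E_R$, the sequence converges to a saddle point $w^\infty$ of (5). Moreover:*

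*(1) For $0<\varepsilon\le R$,*

$$\mathbb E\big[N_\varepsilon\mathbf 1_{\mathcal E_R}\big]\le C_0K\log\frac{2R}{\varepsilon}. \tag{17}$$

*(2) Let $0<\delta<1$ and $M=C_0\sqrt K/\delta$. For all $p\in\mathcal E_R$ outside a set of probability at most $\delta$, and for all $k\ge1$,*

$$\|w^k-w^\infty\|_H\le Mv_k,\qquad\|w^k-w^\infty\|_H^2\le\frac{M^2}{1+M^2}\|w^{k-1}-w^\infty\|_H^2. \tag{18}$$

*Proof.* Convergence follows from Lemma 3. Put $\sigma_0=\sigma/\|H\|^{1/2}$. We may realize the perturbation as $p=\bar p+H^{1/2}\xi$, with independent

$$\bar p\sim\mathcal N(0,\sigma^2I-\sigma_0^2H),\qquad\xi\sim\mathcal N(0,\sigma_0^2I).$$

It suffices to prove both bounds conditionally on $\bar p$, which we now fix. The set

$$\mathcal G=\big\{(q,\,H^{1/2}(w-w^0)):\ \bar p+H^{1/2}q\in T(w),\ \|w-w^0\|_H\le2R\big\}$$

is monotone and does not depend on $\xi$. Choose $S_0$ by (F2), with values in the ball of radius $2R$ about the origin. By (F1), for $\eta>0$ we can define

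$$S_\eta(q)=\mathbb ES_0(q+\eta X).$$

This map is regular and bounded by $2R$. Its constant in Lemma 8 therefore satisfies $\Gamma^2\le4K$. Let $z_\eta^k$ be the sequence (8) for $S_\eta$.

Suppose that $p\in\mathcal E_R$. Put $z^k=H^{1/2}(w^k-w^0)$ and $q^k=\xi+z^{k-1}-z^k$. By (7), $\|z^k\|\le2R$, and then (6) gives $(q^k,z^k)\in\mathcal G$. Let $q_\eta^k=\xi+z_\eta^{k-1}-z_\eta^k$. Averaging the inequality

$$\langle S_0(q_\eta^k+\eta X)-z^k,\ q_\eta^k+\eta X-q^k\rangle\ge0$$

over $X$ yields $\langle z_\eta^k-z^k,q_\eta^k-q^k\rangle\ge-4R\eta\sqrt d$. It follows that

$$\|z_\eta^k-z^k\|^2\le\|z_\eta^{k-1}-z^{k-1}\|^2+8R\eta\sqrt d.$$

Hence, on $\mathcal E_R$,

$$z_\eta^k\to z^k\quad\text{for each }k\text{ as }\eta\to0. \tag{19}$$

Below, $\eta$ tends to zero along a fixed sequence.

(1) Let $N_\varepsilon^\eta$ count the steps of $\{z_\eta^k\}$ that are longer than $\varepsilon$. The first step has length at most $2R$, and by (9b) so do all the others. Apply Lemma 8(1) with $t=2R\cdot2^{-j}$ for $0\le j<\lceil\log_2(2R/\varepsilon)\rceil$. Summing gives

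$$\mathbb EN_\varepsilon^\eta\le CK\log(2R/\varepsilon).$$

By (19), $N_\varepsilon\le\liminf_{\eta\to0}N_\varepsilon^\eta$ on $\mathcal E_R$. Fatou's lemma proves (17).

(2) Apply (16) at $q=q_\eta^k$ and use (9a). If $C_0$ is large enough, then with probability at least $1-\delta$,

$$\|z_\eta^l-z_\eta^k\|\le2\|z_\eta^k-S_\eta(\xi)\|\le M\|z_\eta^k-z_\eta^{k-1}\|\quad\text{for all }l\ge k\ge1. \tag{20}$$

Suppose that $p\in\mathcal E_R$ and $\|z^l-z^k\|>Mv_k$ for some $l\ge k\ge1$. By (19), property (20) then fails for all sufficiently small $\eta$. By Fatou's lemma, this has probability at most $\delta$. For the remaining $p\in\mathcal E_R$, letting $l\to\infty$ gives the first inequality in (18). Substituting it into (7), with $w^*=w^\infty$, gives the second. □

**Corollary 10.** *In the setting of Theorem 9, let $0<\varepsilon\le R$ and $0<\delta<1$. Then*

*(1) $\mathbb E\big[\mathbf 1_{\mathcal E_R}\sum_{k\ge1}v_k\big]\le2C_0KR$;*

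*(2) $\mathbb P\big(\mathcal E_R\cap\{N_\varepsilon>(C_0K/\delta)\log(2R/\varepsilon)\}\big)\le\delta$;*

*(3) if $k>(C_0K/\delta)\log(2MR/\varepsilon)$, then $\mathbb P\big(\mathcal E_R\cap\{\|w^k-w^\infty\|_H>\varepsilon\}\big)\le2\delta$.*

*Proof.* On $\mathcal E_R$ we have $\sum_kv_k=\int_0^RN_\varepsilon\,d\varepsilon$, so integrating (17) gives (1). Statement (2) is Markov's inequality. For (3), use (2) with accuracy $\varepsilon/M$ together with the first inequality in (18). □

## 5. Sharpness on a Family of Linear Programs

We now show that the factors $K$ in (17) and $K/\delta$ in Corollary 10(2) have the right order. The example has $n^2$ primal-dual coordinate pairs, and any one of them can produce a slowly damped rotation.

**Theorem 11.** *There is an absolute constant $c_0>0$ such that the following holds. Let $n\ge1$, $\sigma>0$, $R\ge6\sigma\sqrt n$, and $0<\delta\le c_0$. There is a piecewise linear instance of (1) with $d=3n$ that satisfies Assumption 1 with $\beta=r=s=1$ and $w^0=0$, and for which*

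$$\mathbb P\Big(\mathcal E_R\cap\Big\{\liminf_{\varepsilon\to0}\frac{N_\varepsilon}{\log(1/\varepsilon)}\ge\frac{c_0K}{\delta}\Big\}\Big)\ge\delta.$$

*Consequently, $\liminf_{\varepsilon\to0}\mathbb E[N_\varepsilon\mathbf 1_{\mathcal E_R}]/\log(1/\varepsilon)\ge c_0K$.*

*Proof.* Put $\rho=R/(6\sqrt n)\ge\sigma$. Let $0<\kappa\le1/2$ be such that $\omega=\kappa\sigma/(n\rho)$ is transcendental; we fix $\kappa$ at the end. With $\mathbf 1$ the all-ones vector, take

$$f=0,\quad\mathcal X=[-\rho,\rho]^n,\quad g=\rho\|\cdot\|_1,\quad\mathcal Y=\mathbb R^n,\quad A=\omega\mathbf 1\mathbf 1^T,\quad B=I,\quad b=0.$$

Then $\|A\|=n\omega\le1/2$ and $\|H\|\le2$. Hence $K\le217n^2\rho^2/\sigma^2=217\kappa^2/\omega^2$.

Let $\zeta=\lambda+p_2$, and let $\operatorname{clip}$ denote projection onto $[-\rho,\rho]^n$. Since $I-\operatorname{prox}_g=\operatorname{clip}$, eliminating $y$ from Algorithm 1 gives

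$$\begin{aligned}x^{k+1}&=\operatorname{clip}\big(x^k+p_1+A(\zeta^k-p_2)\big),\\ \zeta^{k+1}&=\operatorname{clip}\big(\zeta^k+p_3-A(2x^{k+1}-x^k)\big).\end{aligned} \tag{21}$$

Fixed points of (21) correspond to saddle points, with $y^*=p_3-Ax^*$.

*(i) The events.* Fix indices $i,j$. Choose $p_2,\gamma,\gamma'\in\mathbb R^n$, with $\gamma_i=\gamma'_j=0$ and all other entries of $\gamma,\gamma'$ nonzero, such that

$$|\mathbf 1^T\gamma|,\ |\mathbf 1^T\gamma'|,\ |\mathbf 1^Tp_2|,\ \|p_2\|\le3\sigma\sqrt n,\qquad|\mathbf 1^T\operatorname{sign}\gamma|,\ |\mathbf 1^T\operatorname{sign}\gamma'|\le3\sqrt n. \tag{22}$$

Choose $x_i^*,\zeta_j^*\in(-\rho,\rho)$. Set $x_l^*=\rho\operatorname{sign}\gamma_l$ for $l\ne i$ and $\zeta_l^*=\rho\operatorname{sign}\gamma_l'$ for $l\ne j$, and put

$$p_1=\gamma-A(\zeta^*-p_2),\qquad p_3=\gamma'+Ax^*. \tag{23}$$

Let $\mathcal A_{ij}$ be the set of all $p$ obtained in this way. For such $p$, the pair $(x^*,\zeta^*)$ is a fixed point of (21). Also,

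$$\|w^*\|_H^2\le2(\|x^*\|^2+\|\zeta^*-p_2\|^2)\le34n\rho^2\le R^2,$$

so $\mathcal A_{ij}\subset\mathcal E_R$.

*(ii) The rate on $\mathcal A_{ij}$.* Near $(x^*,\zeta^*)$, one step of (21) sets every coordinate except $x_i,\zeta_j$ to its value at the fixed point. The two remaining errors then evolve by the matrix

$$\begin{pmatrix}1&\omega\\-\omega&1-2\omega^2\end{pmatrix}.$$

Its eigenvalues are nonreal and have modulus $\sqrt{1-\omega^2}$. The saddle point is therefore isolated, and by convexity it is unique. In particular, the sets $\mathcal A_{ij}$ are pairwise disjoint. By Lemma 3 the iterates converge to this point. Unless they reach it in finitely many steps, $v_k$ is eventually bounded above and below by positive multiples of $(1-\omega^2)^{k/2}$.

Finite termination has probability zero on $\mathcal A_{ij}$. Indeed, for fixed $k$, the map $p\mapsto x_i^k$ is piecewise affine with finitely many pieces. By (21), the coefficient of $p_{3,j}$ on each piece is an integer polynomial in $\omega$. By (23), the coefficient of $p_{3,j}$ in $x_i^*$ is $1/\omega$ for each sign pattern. These coefficients differ because $\omega$ is transcendental. So $x_i^k=x_i^*$ can hold only on a finite union of hyperplanes.

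Thus, almost surely on $\mathcal A_{ij}$,

$$\lim_{\varepsilon\to0}\frac{N_\varepsilon}{\log(1/\varepsilon)}=\frac{2}{-\log(1-\omega^2)}\ge\frac1{\omega^2}\ge\frac{K}{217\kappa^2}. \tag{24}$$

*(iii) The probability.* Formula (23) gives $\gamma_l=p_{1,l}-p_{1,i}$ and $\gamma'_l=p_{3,l}-p_{3,j}$. Hence the parametrization $(x_i^*,\zeta_j^*,\gamma,\gamma',p_2)\mapsto p$ is injective. On each sign pattern it is affine, with Jacobian determinant of absolute value $\omega^2$.

By (22), $p_1=\gamma+t\mathbf 1$ with $|t|\le7\omega\rho\sqrt n=7\kappa\sigma/\sqrt n$. Therefore

$$\|p_1\|^2=\|\gamma\|^2+2t\mathbf 1^T\gamma+nt^2\le\|\gamma\|^2+C\sigma^2.$$

Likewise $\|p_3\|^2\le\|\gamma'\|^2+C\sigma^2$. The density of $p$ is thus at least $c\sigma^{-2}$ times the $\mathcal N(0,\sigma^2I)$ density of the $3n-2$ free entries of $(\gamma,\gamma',p_2)$.

Under the latter law, Chebyshev's inequality shows that each of the six conditions in (22) fails with probability at most $1/9$. Integrating also over $(x_i^*,\zeta_j^*)\in(-\rho,\rho)^2$ gives $\mathbb P(\mathcal A_{ij})\ge c_1\omega^2\rho^2/\sigma^2$, with $c_1>0$ absolute. By disjointness,

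$$\mathbb P\Big(\bigcup_{i,j}\mathcal A_{ij}\Big)\ge c_1\kappa^2. \tag{25}$$

Take $c_0=c_1/868$. For $\delta\le c_0$, choose $\kappa$ with $\delta\le c_1\kappa^2\le4\delta$ and $\omega$ transcendental. Then $\kappa\le1/2$, and (24) and (25) give the first assertion. The second follows from Fatou's lemma. □

## 6. Concluding Remarks

The convergence theorem of [1] has a quantitative form that requires no further structure of $f$ and $g$. After a Gaussian perturbation of the right-hand side and the linear term, the expected iteration count, taken over $\mathcal E_R$, is $O\big((1+d\|H\|R^2/\sigma^2)\log(2R/\varepsilon)\big)$. In the range of Theorem 11, this order cannot be lowered.

The bounds concern the perturbed problem and do not give a linear rate for each fixed instance. The lower bound uses the boundary choice $s=\beta\|B^TB\|$, which Assumption 1 permits. We have not determined whether the dependence on $\delta$ in the one-step factor (18) is optimal.
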